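# Finite Mixed Strategies for Robust Optimization of Gaussian Process Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust mixed strategy maximizes the expected value of an objective against the worst value of an uncertain parameter. We ask how many actions such a strategy must randomize over, and how many samples it takes to learn, when the objective is drawn from a Gaussian process. For product kernels, we prove that an exactly optimal strategy almost surely uses finitely many actions. No differentiability is needed: the number of actions has a Poisson-type tail governed by a product of two Gaussian widths. We deduce that, for products of Matérn kernels of any smoothness and dimension, an $\epsilon$-optimal strategy can be learned from $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ noisy samples, or from $\mathrm{polylog}(1/\epsilon)$ exact ones. The exponent 2 is optimal. Finite support depends on the product structure: for an isotropic Matérn kernel of smoothness below one, there is almost surely no finitely supported equilibrium.

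## 1 Introduction

A decision maker who faces an adversarial parameter can gain a great deal by randomizing. Sessa et al. (2020) showed that this gain is available even when the objective must be learned from noisy evaluations. Their algorithm GP-MRO models the objective by a Gaussian process (GP), for instance with a product of a kernel on actions and a kernel on parameters. It returns the uniform distribution over all the actions it has queried.

Their result leaves open whether a robust strategy really has to spread over more and more actions as the accuracy $\epsilon$ decreases. It also leaves open the true cost of learning one. Their bound involves the maximum information gain, and for a Matérn kernel of smoothness $\nu$ in dimension $d$, bounds of this kind are at best of order $\epsilon^{-2-d/\nu}$.

The two questions are linked. Ordinary Bayesian optimization can beat the information-gain rate because its samples concentrate near one maximizer. A mixed strategy might instead be spread over a continuum or a fractal, leaving nowhere to concentrate. We settle both questions for objectives drawn from product Matérn priors, the second up to logarithmic factors. Our answer to the first holds for general product kernels.

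**Related work.** Bogunovic et al. (2018) study deterministic robust solutions. Over a ball of a Matérn reproducing kernel Hilbert space (RKHS), even non-robust optimization needs order $\epsilon^{-2-d/\nu}$ samples (Scarlett et al., 2017). Faster rates for the non-robust optimization of sample paths are known for smooth processes (de Freitas et al., 2012; Scarlett, 2018; Iwazaki, 2025) and for Brownian motion (Grill et al., 2018; Wang et al., 2022). We borrow their idea of localizing near the optimum, and use local polynomial estimates as in Wang et al. (2018).

Games of finite rank have finitely supported equilibria (see Stein et al., 2008), but even smooth games need not (Glicksberg and Gross, 1953). Approximate solutions can be sparsified, with a support that grows as $\epsilon\to0$ (Lipton and Young, 1994). For $n\times n$ games with independent Gaussian entries, the mean support size is asymptotic to $n/2$ (Jonasson, 2004). Cosson and Massoulié (2026) and Zhou (2026) give finer results for independent entries, and Berg and Engel (1998) treat some correlated matrices by the replica method.

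Our proof sums Gaussian integrals over candidate supports, as is done when counting equilibria (McLennan and Berg, 2005). The resulting terms are relatives of the conic intrinsic volumes that Amelunxen and Lotz (2014) use for random feasibility problems. Our way of bounding them is inspired by Vitale's (1996) bound on the Wills functional.

**Contributions.**

- For product kernels, we derive an exact formula for the law of the support size on finite domains. It gives a tail bound that does not involve the number of actions or parameters, and so passes to continuous domains.
- We give an algorithm whose sample complexity has exponent 2 for all product Matérn priors, and a lower bound with the same exponent.
- We prove that rough isotropic Matérn priors force infinite support, although they agree with the product prior whenever one argument is held fixed.

## 2 Problem Formulation

Let $\mathcal X$ and $\Theta$ be compact metric spaces, and let $f$ be a continuous function on $D=\mathcal X\times\Theta$. A query at $(x,\theta)$ returns $f(x,\theta)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. A distribution in place of an argument denotes an expectation, as in $f(P,\theta)=\mathbb E_{x\sim P}f(x,\theta)$.

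**Optimization goal.** Let
$$\tau^*=\max_{P\in\Delta(\mathcal X)}\min_{\theta\in\Theta}f(P,\theta).$$
A strategy $P$ is *$\epsilon$-optimal* if $\min_\theta f(P,\theta)\ge\tau^*-\epsilon$. By the minimax theorem there is an *equilibrium*, that is, a pair $(P^*,Q^*)$ with
$$f(x,Q^*)\le\tau^*\le f(P^*,\theta)\quad\text{for all }x,\theta.$$
The *support size* $S=S(f)$ is the least $s$ for which some equilibrium has both strategies supported on at most $s$ points. If there is no such $s$, then $S=\infty$.

**Our Model.** The objective is a continuous sample path of $\mathrm{GP}(0,k)$. This is the Bayesian counterpart of the RKHS assumption of Sessa et al. (2020). Except in Theorem 5, the kernel is a product
$$k((x,\theta),(x',\theta'))=k_1(x,x')\,k_2(\theta,\theta')$$
of continuous, strictly positive definite kernels.

With $g\sim\mathrm{GP}(0,k_1)$, define the *width*
$$W_1=\max\Big\{1,\ \sup_{\mathcal X'\subset\mathcal X\text{ finite}}\mathbb E\max_{P\in\Delta(\mathcal X')}\frac{g(P)}{\sqrt{k_1(P,P)}}\Big\}.$$
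Define $W_2$ from $k_2$ in the same way, and put $\Lambda=W_1W_2$.

If $k_1\ge\kappa>0$ pointwise, then $W_1\le\max\{1,\kappa^{-1/2}\mathbb E\|g\|_\infty\}$. Hence $\Lambda<\infty$ for all squared exponential and Matérn factors on compact Euclidean sets.

The *product Matérn model* has $\mathcal X=[0,1]^{d_1}$ and $\Theta=[0,1]^{d_2}$, with $d_1,d_2\ge1$. Its factors are Matérn kernels with smoothness $\nu_1,\nu_2>0$ and arbitrary length scales. Distances in these cubes are measured in the maximum norm.

## 3 Proposed Algorithm and Theory

Algorithm 1, MRO-Zoom, is designed for the product Matérn model. It keeps a list of active dyadic cubes for each player and refines only near cubes that could carry substantial mass in an optimal strategy. Its parameters are
$$L=\lceil\log_2(1/\epsilon)\rceil,\qquad q=\lceil\max\{\nu_1,\nu_2\}\rceil,$$
$$r_{i,\ell}=2^{-\lceil \ell/\nu_i\rceil},\qquad \beta_\ell=L2^{-\ell},\qquad \rho_{i,\ell}=(L^52^{-\ell})^{1/\nu_i}.$$
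Cubes are closed and are treated as disjoint copies, so the piecewise polynomial games below are continuous games on compact sets.

> **Algorithm 1 (MRO-Zoom).** Start with the active cubes $\mathcal X$ and $\Theta$. For $\ell=0,1,\dots$:
>
> 1. For each pair $I\subset\mathcal X$, $J\subset\Theta$ of active cubes, take the equispaced grid in $I\times J$ with $q+1$ points per axis. Query each node $\max\{1,\lceil\sigma^24^\ell\rceil\}$ times. On $I\times J$, let $\hat f_\ell$ be the polynomial of degree at most $q$ in each variable that interpolates the averages.
> 2. If $2\beta_\ell\le\epsilon$, retire all active cubes of $\Theta$ and leave the loop.
> 3. Let $\hat\tau_\ell$ be the value of the game $\hat f_\ell$ on the active cubes. In that game, *mark* $I$ if some $P$ has $P(I)\ge1/L$ and $\min_\theta\hat f_\ell(P,\theta)\ge\hat\tau_\ell-2\beta_\ell$. Mark $J$ if some $Q$ has $Q(J)\ge1/L$ and $\max_x\hat f_\ell(x,Q)\le\hat\tau_\ell+2\beta_\ell$.
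> 4. For each player $i$, retire the active cubes farther than $\rho_{i,\ell}$ from all marked cubes. Split the others into active cubes of side $r_{i,\ell+1}$.
>
> For $x$ in a final active cube and $\theta$ in a cube retired at stage $\ell$, set $\mathrm{lcb}(x,\theta)=\hat f_\ell(x,\theta)-\beta_\ell$. **Return** a distribution $P$ on the final active cubes that maximizes $\min_\theta\mathrm{lcb}(P,\theta)$.

The marking rule is safe when the optimal strategies consist of finitely many atoms. Our first result shows that they do.

### 3.1 Main results

Proofs are in the supplementary material.

**Theorem 1 (finite support).** *For every product kernel with $\Lambda<\infty$ and every integer $s\ge1$,*
$$\mathbb P(S>s)\le38\,s^{3/2}\Big(\frac{e\Lambda}{s}\Big)^{s}.$$
*In particular, $S<\infty$ almost surely, and $\mathbb ES\le e\Lambda+O(\log(2\Lambda))$.*

The theorem covers games of infinite rank with nowhere differentiable payoffs. The same bound holds for every discretization of $\mathcal X$ and $\Theta$, however fine.

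**Theorem 2 (sample complexity).** *In the product Matérn model, for almost every $f$ there is $\epsilon_0(f)>0$ with the following property. For all $\epsilon\le\epsilon_0(f)$ and $\sigma\ge0$, with probability at least $1-\epsilon$ over the noise, MRO-Zoom returns an $\epsilon$-optimal strategy after*
$$T\le C\,S^2\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big(\log\frac1\epsilon\Big)^{2+5d_1/\nu_1+5d_2/\nu_2}$$
*queries. The constant $C$ depends only on $d_1,d_2,\nu_1,\nu_2$.*

Dimension and smoothness thus leave the exponent of $1/\epsilon$. Without noise, polylogarithmically many queries suffice. With noise, the exponent cannot be improved.

**Theorem 3 (lower bound).** *In the product Matérn model with $\sigma>0$, there is $c>0$ such that the following holds for all small $\epsilon$. Every algorithm that makes at most $\sigma^2/(81\epsilon^2)$ queries fails to return an $\epsilon$-optimal strategy with probability at least $c$, over the prior, the noise and its own randomness.*

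The positive results also apply to any RKHS objective after an arbitrarily small random perturbation.

**Corollary 4.** *In the product Matérn model, fix $f_0$ in the RKHS $\mathcal H_k$ and $\eta>0$. Almost surely, $S(f_0+\eta f)<\infty$ and the conclusion of Theorem 2 holds for $f_0+\eta f$.*

#### 3.1.1 Isotropic Kernels

One might suspect that any sufficiently random game has a finitely supported equilibrium. This fails for another standard prior.

**Theorem 5 (infinite support).** *Let $d_1,d_2\ge1$, and let $k$ be the isotropic Matérn kernel on $[0,1]^{d_1}\times[0,1]^{d_2}$ with smoothness $0<\nu<1$. Then $S=\infty$ almost surely.*

For $d_1=d_2$, symmetry then shows that the robust strategy $P^*$ itself has infinite support with probability at least $1/2$.

The intuition for the difference is local. In a box of side $r$, a product prior with $\nu_1=\nu_2=\nu<1$ fluctuates by about $r^\nu$, but its interaction between $x$ and $\theta$ is only about $r^{2\nu}$. Under the isotropic prior both are about $r^\nu$, so the incentive to randomize returns at every scale.

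## 4 Examples

**Independent payoffs.** For identity kernels on $n\ge2$ points, $W_1=W_2\le\sqrt{n/2}$. Theorem 1 gives $\mathbb ES\le en/2+O(\log n)$, while the true mean is $(1+o(1))n/2$ (Jonasson, 2004). So the leading constant cannot be lowered by more than a factor $e$.

**Positively correlated payoffs.** Suppose $|\mathcal X|=n$, $|\Theta|=m$ and $0<\kappa\le k_i\le1$. Then
$$\mathbb ES=O\big(\kappa^{-1}\sqrt{\log(2n)\log(2m)}\big).$$
A fixed amount of positive correlation reduces the support from linear to logarithmic size.

**Exponential kernels.** On the unit square, compare
$$e^{-|x-x'|-|\theta-\theta'|}\qquad\text{and}\qquad e^{-\sqrt{(x-x')^2+(\theta-\theta')^2}}.$$
They agree on every horizontal and vertical line. Under the first, $S$ has all exponential moments. Under the second, $S=\infty$ almost surely.

## 5 Conclusion

Under a product GP prior of finite width, robustness requires randomizing over only finitely many actions. For Matérn factors, a robust strategy can be learned at the parametric rate, up to logarithms. Our sample bound is asymptotic, since $\epsilon_0(f)$ is not explicit, and we have not optimized the logarithmic factors or the computation. We leave open the sample complexity under rough isotropic priors.

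# Supplementary Material

We use two standard facts about Gaussian measures (Bogachev, 1998).

- *Concentration.* If $Y$ is $K$-Lipschitz along the RKHS, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{K^2\lambda^2/2}$.
- *Cameron–Martin formula.* For $h\in\mathcal H_k$, the stochastic integral $\langle f,h\rangle$ has law $\mathcal N(0,\|h\|_k^2)$, and
$$\mathbb P(f+h\in E)=\mathbb E\big[\mathbf 1_E(f)\,e^{\langle f,h\rangle-\|h\|_k^2/2}\big].$$
In particular, translation by $h$ preserves null sets.

## A Proof of Theorem 1

We begin with $|\mathcal X|=n$ and $|\Theta|=m$. In this section, $|\cdot|$ is the Euclidean or Frobenius norm, $\hat u=u/|u|$, and $\varphi$ is the standard normal density.

Factor the two kernel matrices into linearly independent feature vectors, with convex hulls $\mathcal K\subset\mathbb R^n$ and $\mathcal K'\subset\mathbb R^m$. Mixed strategies correspond to points $u\in\mathcal K$ and $u'\in\mathcal K'$. The payoff is $u^\top Gu'$, where $G$ has independent standard normal entries.

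The payoff matrix has a Lebesgue density. Hence the equilibrium is almost surely unique and its two supports have equal size (see Jonasson, 2004). Thus $S=j+1$ exactly when both equilibrium points lie in the relative interiors of $j$-dimensional faces.

For a face $F$ of $\mathcal K$ of dimension $j\ge1$, let $E_F$ be its linear span and $V_F$ the span of $F-F$. Let $o_F$ be the unit vector in $E_F\cap V_F^\perp$ that has positive inner product with the points of $F$. Points $u$ of the relative interior of $F$ correspond to points $a$ of an open set $U_F\subset V_F$ through
$$\hat u=c\,(o_F+a),\qquad c=(1+|a|^2)^{-1/2}.$$
Such a $u$ maximizes $\langle g,\cdot\rangle$ on $\mathcal K$ exactly when $g$ lies in the normal cone $N_F\subset\mathbb Ro_F\oplus E_F^\perp$.

Let $\pi_F(t)=\mathbb P(t\,o_F+g_\perp\in N_F)$, where $g_\perp$ is standard Gaussian on $E_F^\perp$. Define
$$A_j(\xi)=(2\pi)^{-j/2}\sum_{\dim F=j}\int_{U_F}c^{j+1}e^{-\xi^2|a|^2/2}\,\pi_F(\xi/c)\,da .$$
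Define $B_j(\xi)$ in the same way, with an extra factor $|a|^2$ in the integrand. Primes denote the corresponding objects for $\mathcal K'$.

**Lemma 6 (exact law).** *For $j\ge1$,*
$$\mathbb P(S=j+1)=\int_{\mathbb R}\varphi(\xi)\Big[j!\,A_j(\xi)A_j'(-\xi)+(j-1)!\,\xi^2B_j(\xi)B_j'(-\xi)\Big]d\xi .$$

*Proof.* Fix $j$-dimensional faces $F,F'$. In orthonormal bases that begin with $o_F$ and $o_{F'}$, write the $E_F\times E_{F'}$ block of $G$ as
$$\begin{pmatrix}g_0&v^\top\\ w&M\end{pmatrix}.$$
The $j\times j$ matrix $M$ is almost surely invertible. The equilibrium conditions $Gu'\perp V_F$ and $G^\top u\perp V_{F'}$ determine $a,a'$ through
$$w=-Ma',\qquad v=-M^\top a.$$
Put $\omega=g_0-a^\top Ma'$ and $\xi=cc'\omega$. Then $G\hat u'$ has $E_F$-component $(\xi/c)\,o_F$, and $-G^\top\hat u$ has $E_{F'}$-component $-(\xi/c')\,o_{F'}$.

The remaining components of these two vectors come from two other blocks of $G$. Given the displayed block, they are independent standard Gaussians. So the conditional probability of an equilibrium in the relative interiors of $F$ and $F'$ is
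$$\mathbf 1\{a\in U_F,\ a'\in U_{F'}\}\ \pi_F(\xi/c)\,\pi_{F'}(-\xi/c').\tag{1}$$

It remains to find the density of $(\xi,a,a')$. Set $\tilde M=(I+aa^\top)^{1/2}M(I+a'a'^\top)^{1/2}$. Then
$$dg_0\,dv\,dw\,dM=\det(M)^2\,d\omega\,da\,da'\,dM=(cc')^{j+1}\det(\tilde M)^2\,d\xi\,da\,da'\,d\tilde M .$$
The squared norm of the block is
$$\omega^2+2\omega\,a^\top Ma'+|\tilde M|^2=|\tilde M+\xi aa'^\top|^2+\xi^2(1+|a|^2+|a'|^2).$$

For a standard Gaussian $j\times j$ matrix $G_j$,
$$\mathbb E\det(G_j-\xi aa'^\top)^2=j!+(j-1)!\,\xi^2|a|^2|a'|^2.$$
To see this, rotate the shift into one entry and note that the terms of the permutation expansion are orthogonal. Integrating out $\tilde M$ therefore gives the density
$$(2\pi)^{-j}\varphi(\xi)(cc')^{j+1}e^{-\xi^2(|a|^2+|a'|^2)/2}\big[j!+(j-1)!\,\xi^2|a|^2|a'|^2\big].$$
Multiply by (1), integrate, and sum over $F,F'$. ∎

The two players are now coupled only through $\xi$. We bound each factor by comparing it with a one-player problem.

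**Lemma 7.** *Let $\mu_j=(eW_1/j)^j$. Then:*

1. $\int_{\mathbb R}\varphi(\xi)A_j(\xi)\,d\xi\le\mu_j$.
2. *For $\xi\le0$, we have $A_j(\xi)\le2\mu_j$ and $|\xi|B_j(\xi)\le2j\mu_j/W_1$.*
3. $\int_0^\infty\varphi(\xi)\,\xi B_j(\xi)\,d\xi\le5W_1\mu_j$.

*Proof.* A *representation* of $y\in\mathbb R^n$ is an expression
$$y=\big[(\xi/c)\,o_F+g_\perp\big]+\kappa\hat u,$$
where $\dim F=j$, $a\in U_F\setminus\{0\}$, $g_\perp\in E_F^\perp$, $\kappa>0$, and the bracket lies in $N_F$.

The last condition says that $u$ maximizes $\langle y,\cdot\rangle-\kappa|\cdot|$ on $\mathcal K$. This function is strictly concave on $\mathcal K$, since no two points of $\mathcal K$ are proportional. Put $r=\xi+\kappa$ and $Z(y)=\max_{u\in\mathcal K}\langle y,\hat u\rangle$. Then
$$r=\langle y,\hat u\rangle\le Z(y),\qquad |y|^2=r^2+\xi^2|a|^2+|g_\perp|^2.\tag{2}$$

*Uniqueness.* We claim that $y$ has at most one representation under each of the following restrictions:

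- (a) $\kappa$ is prescribed;
- (b) $\xi\le0$ is prescribed;
- (c) $r$ is prescribed and $\xi>0$.

Strict concavity gives (a). Now take two representations with $\kappa_1<\kappa_2$, and put $s_i=|u_i|$. Optimality gives
$$s_1\xi_1\ge s_2(r_2-\kappa_1),\qquad s_2\xi_2\ge s_1(r_1-\kappa_2).$$
Adding these gives $s_1\ge s_2$.

In case (b), the first inequality reads $(s_1-s_2)\xi\ge s_2(\kappa_2-\kappa_1)>0$, which is impossible. In case (c), the second reads $s_2\xi_2\ge s_1\xi_2$, so it is an equality, and strict concavity gives $u_1=u_2$. The $V_F$-component of $y$ then equals both $\kappa_1ca$ and $\kappa_2ca$. This is impossible because $a\ne0$.

*Jacobians.* Write $a=(\tan\vartheta)\,\mathbf e$ with $|\mathbf e|=1$. In the plane spanned by $o_F$ and $\mathbf e$, the $E_F$-component of $y$ has coordinates
$$(\xi\sec\vartheta+\kappa\cos\vartheta,\ \kappa\sin\vartheta).$$
Its derivatives in $\xi$, $\kappa$ and $|a|$ are
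$$(\sec\vartheta,0),\qquad(\cos\vartheta,\sin\vartheta),\qquad c^2(\xi\sec\vartheta\tan\vartheta-\kappa\sin\vartheta,\ \kappa\cos\vartheta).$$
The other $j-1$ directions of $a$ are scaled by $\kappa c$. Hence the Jacobians in cases (a), (b), (c) are $c^{j+1}\kappa^{j-1}$ times, respectively,
$$\kappa,\qquad \kappa+|\xi||a|^2,\qquad \xi|a|^2 .$$

*Integration.* Let $y$ be standard Gaussian, $\lambda=j/W_1$ and $H(r)=e^{\lambda r-\lambda^2/2}$. Then $H(r)\varphi(r)=\varphi(r-\lambda)$. Since $Z$ is 1-Lipschitz and $\mathbb EZ\le W_1$, concentration gives $\mathbb EH(Z)\le e^j=\lambda^j\mu_j$.

Change variables along each of the three injective maps and use (2). With $r=\xi+\kappa$, this gives
$$\int_{\mathbb R}\varphi(r-\lambda)\,\kappa^jA_j(\xi)\,d\xi\le\lambda^j\mu_j\qquad(\kappa>0),\tag{3}$$
$$\int_0^\infty\varphi(r-\lambda)\big[\kappa^jA_j(\xi)+\kappa^{j-1}|\xi|B_j(\xi)\big]d\kappa\le\lambda^j\mu_j\qquad(\xi\le0),\tag{4}$$
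$$\varphi(r)\int_0^r(r-\xi)^{j-1}\xi B_j(\xi)\,d\xi\le\mathbb P(Z\ge r)\qquad(r>0).\tag{5}$$

Part 1 is (3) with $\kappa=\lambda$. For part 2, restrict (4) to $\kappa\ge\lambda$, where $\varphi(r-\lambda)$ integrates to at least $1/2$.

For part 3, multiply (5) by $H'(r)=\lambda H(r)$ and integrate over $r>0$:
$$\lambda\int_0^\infty\xi B_j(\xi)\int_0^\infty\kappa^{j-1}\varphi(\xi+\kappa-\lambda)\,d\kappa\,d\xi\le\lambda^j\mu_j .$$
On $\lambda-1/W_1<\kappa<\lambda$ we have $\kappa^{j-1}\ge\lambda^{j-1}/e$ and $\varphi(\xi+\kappa-\lambda)\ge e^{-1/2}\varphi(\xi)$. Part 3 follows because $e^{3/2}<5$. ∎

*Proof of Theorem 1.* Split the integral in Lemma 6 at zero. On $\xi\le0$, apply part 2 of Lemma 7 to $\mathcal K$, and parts 1 and 3 to $\mathcal K'$. This half is at most
$$j!\,\mu_j\mu_j'\,(2+10W_2/W_1)\le12\Lambda\,j!\,\mu_j\mu_j'.$$
The other half is symmetric. Since $j!\le e\sqrt j\,(j/e)^j$,
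$$\mathbb P(S=j+1)\le b_j:=24e\Lambda\sqrt j\,(e\Lambda/j)^j .$$
Moreover, $b_{j+1}/b_j=(e\Lambda/j)(1+1/j)^{-j-1/2}\le\Lambda/j$. So for $s\ge e\Lambda$,
$$\mathbb P(S>s)\le\frac{b_s}{1-1/e}\le38\,s^{3/2}(e\Lambda/s)^s.$$
For smaller $s$ the claimed bound exceeds one.

For compact domains, take increasing finite subsets with dense unions, and let $S_n$ be the support size of the $n$th restricted game. Suppose $S_n\le s$ infinitely often. Along a subsequence the atoms and their masses converge, and by continuity the limit is an equilibrium of the full game. Thus $S\le s$. Fatou's lemma now gives $\mathbb P(S>s)\le\liminf_n\mathbb P(S_n>s)$, which proves the tail bound.

The bound on $\mathbb ES$ follows by summing the tail and using $(e\Lambda/s)^s\le e^{-(s-e\Lambda)}$. ∎

## B Proofs of Theorem 2 and Corollary 4

From now on we view $f$ as a stationary process on $\mathbb R^d$, where $d=d_1+d_2$. The game uses its restriction to $D$.

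A Matérn kernel on $\mathbb R^d$ has spectral density comparable to $(1+|\omega|^2)^{-\nu-d/2}$, and its RKHS is the Sobolev space $H^{\nu+d/2}$. For a fixed smooth, compactly supported $\chi$, the bumps $r^\nu\chi((\cdot-z)/r)$ therefore have bounded RKHS norm for $r\le1$. In both the product and the isotropic model, every smooth function on $D$ extends to an element of $\mathcal H_k$.

**Lemma 8.** *In both Matérn models, the equilibrium is almost surely unique.*

*Proof.* Let $\psi(x)$ be a monomial. The function
$$t\mapsto\tau^*(f+t\psi)=\max_P\big[\min_\theta f(P,\theta)+t\,\psi(P)\big]$$
is convex, and so is differentiable outside a countable set. By Fubini's theorem and Cameron–Martin, it is almost surely differentiable at $0$. All optimal $P$ then have the same value of $\psi(P)$. Moments determine a distribution on a cube, so $P^*$ is unique. The argument for $Q^*$ is the same. ∎

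Define the nonnegative gaps
$$\Gamma_1(x)=\tau^*-f(x,Q^*),\qquad\Gamma_2(\theta)=f(P^*,\theta)-\tau^*.$$
To show that they grow away from the supports, we use the following lemma.

**Lemma 9.** *Let $\|b\|_k\le C_0$, $t>0$ and $R\ge1$. Suppose the events $E-itb$, for $i=0,1,\dots$, are disjoint and contained in $E'$ up to null sets. Then*
$$\mathbb P\big(E\cap\{|\langle f,b\rangle|\le R\}\big)\le e^{1+C_0^2/2}\,tR\,\mathbb P(E').$$

*Proof.* At least $1/(tR)$ indices $i$ satisfy $it\le1/R$. For each of them, Cameron–Martin shows that $\mathbb P(E-itb)$ is at least $e^{-1-C_0^2/2}$ times the left side. Sum over these indices. ∎

**Lemma 10 (growth).** *In the product Matérn model, almost surely there is $c(f)>0$ such that*
$$\Gamma_1(x)\ge c(f)\,\frac{t^{\nu_1}}{\log_2^2(2/t)}\qquad\text{whenever }t=\operatorname{dist}(x,\operatorname{supp}P^*)>0.$$
*The same holds for $\Gamma_2$, $Q^*$ and $\nu_2$.*

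*Proof.* Put $\nu=\nu_1$ and $r=2^{-n}$. Let $\mathrm{Bad}_n(\delta)$ be the event that some $x$ at distance in $(2r,4r]$ from $\operatorname{supp}P^*$ has $\Gamma_1(x)\le\delta r^\nu$.

For a dyadic cube $I\subset\mathcal X$ of side $r$, define, within the event of uniqueness,
$$E_I'=\{r<\operatorname{dist}(I,\operatorname{supp}P^*)\le4r\},\qquad E_I=E_I'\cap\{\min\nolimits_I\Gamma_1\le\delta r^\nu\}.$$
The events $E_I$ cover $\mathrm{Bad}_n(\delta)$.

Let $b\ge0$ be a rescaled bump in $x$, constant in $\theta\in\Theta$, that equals $r^\nu$ on $I$ and vanishes farther than $r$ from $I$. The RKHS norm of a tensor product is the product of the norms, so $\|b\|_k\le C_0$.

If $f\in E_I$ and $t\ge0$, then $(P^*,Q^*)$ remains an equilibrium of $f-tb$, and $\Gamma_1$ increases by $tr^\nu$ on $I$. So Lemma 9 applies with $t=2\delta$. Since $\sum_I\mathbb P(E_I')\le10^{d_1}\mathbb ES$, we obtain, for every $R\ge1$,
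$$\mathbb P(\mathrm{Bad}_n(\delta))\le C\delta R\,\mathbb ES+2^{nd_1+1}e^{-R^2/(2C_0^2)}.\tag{6}$$

By Theorem 1, $\mathbb ES<\infty$. Take $\delta=n^{-2}$ and let $R$ be a large multiple of $\sqrt n$. The right side of (6) is then summable, so $\mathrm{Bad}_n(n^{-2})$ occurs only finitely often.

For each fixed $n$, (6) also shows that $\mathbb P(\mathrm{Bad}_n(\delta))\to0$ as $\delta\to0$. Hence the finitely many remaining scales affect only the constant $c(f)$. ∎

Let $\Pi_\ell$ be the interpolation operator of stage $\ell$, applied to exact values on every box with sides $r_{1,\ell}$ and $r_{2,\ell}$. Its supremum-norm operator norm is a constant $C_q$.

**Lemma 11.** *Almost surely, $\|f-\Pi_\ell f\|_\infty\le C(f)\,2^{-\ell}\sqrt{\ell+1}$ for all $\ell$.*

*Proof.* By Taylor's theorem, the interpolation error for $e^{\mathrm i(\omega_1\cdot x+\omega_2\cdot\theta)}$ is at most $C\sum_{i=1,2}\min\{1,r_{i,\ell}|\omega_i|\}^{q+1}$. Integrate its square against the spectral density. Since $q+1>\nu_i$, every point $z$ satisfies
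$$\operatorname{Var}(f-\Pi_\ell f)(z)\le C\big(r_{1,\ell}^{2\nu_1}+r_{2,\ell}^{2\nu_2}\big)\le C4^{-\ell}.$$

By Kolmogorov's criterion, $f$ is almost surely Hölder of some fixed order $\alpha\in(0,1)$. Put a grid of relative mesh $2^{-\lceil\ell/\alpha\rceil}$ in each box. There are $2^{O(\ell+1)}$ grid points in all, so Gaussian tails and Borel–Cantelli give the bound at these points.

In coordinates rescaled to a box, $\Pi_\ell f$ is $C\|f\|_\infty$-Lipschitz. Passing to arbitrary points therefore costs at most $C(f)2^{-\ell}$. ∎

*Proof of Theorem 2.* Fix $f$ with $S<\infty$ that satisfies Lemmas 8, 10 and 11. Take $L$ large enough that the last stage has $\ell\le2L$ and that the following hold for all $\ell\le2L$:

- Every atom of $P^*$ and $Q^*$ has mass at least $1/L$.
- $\|f-\Pi_\ell f\|_\infty\le\beta_\ell/2$.
- At distance at least $\rho_{i,\ell}$ from the support of player $i$,
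$$\Gamma_i\ge\frac{c(f)\,L^52^{-\ell}}{(1+2L/\nu_i)^2}>4L\beta_\ell.\tag{7}$$

Draw the noise in advance for all $2^{O(L)}$ combinations of stage, box and node. Each averaged noise has standard deviation at most $2^{-\ell}$. It exceeds $\beta_\ell/(2C_q)$ in absolute value with probability at most $2e^{-L^2/(8C_q^2)}$. So for large $L$, with probability at least $1-\epsilon$, we have $|\hat f_\ell-f|\le\beta_\ell$ on all active boxes at all stages. We work on this event.

*The atoms stay active.* Suppose each atom of $P^*$ and $Q^*$ lies in an active cube. Then $f$ restricted to the active cubes has value $\tau^*$, so $|\hat\tau_\ell-\tau^*|\le\beta_\ell$. Consequently
$$\min_\theta\hat f_\ell(P^*,\theta)\ge\tau^*-\beta_\ell\ge\hat\tau_\ell-2\beta_\ell.$$
Thus each atom of $P^*$ lies in a marked cube. The same holds for $Q^*$, and the claim follows by induction.

*Few cubes stay active.* If $P$ causes $I$ to be marked, then $f(P,Q^*)\ge\tau^*-4\beta_\ell$. Since $P(I)\ge1/L$, we get $\min_I\Gamma_1\le4L\beta_\ell$. By (7), $I$ is within $\rho_{1,\ell}$ of an atom. Every retained cube is therefore within $3\rho_{1,\ell}$ of an atom.

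The same argument applies in $\Theta$. Since $\rho_{i,\ell}/r_{i,\ell}\le2L^{5/\nu_i}$, player $i$ always has at most $CSL^{5d_i/\nu_i}$ active cubes. Each active box costs at most $C(1+\sigma^24^\ell)$ queries, and $2^\ell\le4L/\epsilon$ at the last stage. Summing over stages gives the bound on $T$.

*The output is robust.* The retired cubes cover $\Theta$. On a cube retired at stage $\ell$, we have $f-2\beta_\ell\le\mathrm{lcb}\le f$.

A cube retired before the last stage is farther than $\rho_{2,\ell}$ from every atom of $Q^*$. On it, (7) gives $\mathrm{lcb}(P^*,\theta)\ge\tau^*$. On a cube retired at the last stage, $\mathrm{lcb}(P^*,\theta)\ge\tau^*-\epsilon$. The output $P$ therefore satisfies
$$\min_\theta f(P,\theta)\ge\min_\theta\mathrm{lcb}(P,\theta)\ge\min_\theta\mathrm{lcb}(P^*,\theta)\ge\tau^*-\epsilon.\qquad∎$$

*Proof of Corollary 4.* The properties of $f$ used above are preserved by multiplication by $\eta$. By Cameron–Martin, they also hold almost surely for $f_0+\eta f$. ∎

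## C Proof of Theorem 3

Let $x[1]$ and $\theta[1]$ denote first coordinates, and put
$$\zeta=2\theta[1]-1,\qquad f_0=(2x[1]-1)\zeta-\zeta^2,\qquad\Theta_\pm=\{\pm\zeta\ge1/3\}.$$
Then $\max_xf_0(x,Q)=|\mathbb E_Q\zeta|-\mathbb E_Q\zeta^2$, so $f_0$ has value $-1$.

Suppose $\|f-f_0\|_\infty\le1/12$. An optimal $Q$ for $f$ satisfies $\mathbb E_Q|\zeta|-|\mathbb E_Q\zeta|\ge5/6$. So the positive and negative parts of $\zeta$ both have mean at least $5/12$, which implies $Q(\Theta_\pm)\ge1/8$.

If $P$ is $\epsilon$-optimal, then $f(P,\cdot)-\tau^*+\epsilon$ is nonnegative and has $Q$-mean at most $\epsilon$. Hence
$$\Big|\min_{\Theta_+}f(P,\cdot)-\min_{\Theta_-}f(P,\cdot)\Big|\le8\epsilon.$$

Take a smooth $h(\theta)$ with $|h|\le1$ and $h=\pm1$ on $\Theta_\pm$. Adding $9\epsilon h$ to $f$ changes the difference of minima by $18\epsilon$. So if $9\epsilon\le1/24$ and $f$ lies in $U=\{\|f-f_0\|_\infty<1/24\}$, no strategy is $\epsilon$-optimal for both $f$ and $f+9\epsilon h$.

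With at most $\sigma^2/(81\epsilon^2)$ queries, the Kullback–Leibler divergence between the two transcripts is at most $1/2$. By Pinsker's inequality, the two failure probabilities sum to at least $1/2$.

The laws of $f$ and $f+9\epsilon h$ are within $O(\epsilon)$ in total variation. The failure probability under the prior is therefore at least $\mathbb P(U)/4-O(\epsilon)$. Finally, $\mathbb P(U)>0$, because $f_0$ belongs to the RKHS and hence to the support of the prior. ∎

## D Proof of Theorem 5

Suppose $\mathbb P(S<\infty)>0$. We show that at a positive fraction of all scales, a perturbation of bounded RKHS norm splits an atom into two heavy pieces. This leads to a contradiction, because a probability measure has only boundedly many such splits.

For some $p>0$, the following event $\mathcal E$ has positive probability: the equilibrium is unique and finitely supported, and all its atoms have mass at least $p$. On $\mathcal E$, let $x_1$ and $\theta_1$ be the lexicographically first atoms. Constants below may depend on $p$.

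Write $r=2^{-n}$. Fix nested dyadic partitions of $D$, and let $z_n$ be the centre of the cube of side $r$ that contains $z$. Let $\mathbb P_N$ be the joint law of $f$ and an independent uniform $n\in\{1,\dots,N\}$.

**Step 1: most scales are typical.** For a fixed smooth, compactly supported profile $\chi$, let $b_{n,z}=r^\nu\chi((\cdot-z_n)/r)$. Define also the weighted oscillation
$$O_{n,z}=\sup_{w,w'\in D,\ |w-w'|\le11r}\ \frac{|f(w)-f(w')|}{r^\nu\,(1+|w-z_n|/r)^{\nu/2}}.$$
Let $Y_{n,z}$ be either $|\langle f,b_{n,z}\rangle|$ or $O_{n,z}$. We claim that for any point $z$ depending on $f$,
$$\mathbb P_N(Y_{n,z}>R)\le C/R^2.\tag{8}$$

First, $\mathbb EY_{n,z}^2\le C$ for deterministic $z$. For bumps, this is the bound on their norm. For $O_{n,z}$, use $\mathbb E|f(w)-f(w')|^2\le C|w-w'|^{2\nu}$. By chaining, the oscillation of $f$ on a cube of side $O(r)$, divided by $r^\nu$, has bounded moments of every order. Now bound $O_{n,z}^a$ by a weighted sum over cubes, with $a\nu/2>d$.

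Second, $\sum_nY_{n,z}(h)^2\le C\|h\|_k^2$ for $h\in\mathcal H_k$. For $O_{n,z}$, this follows from the embedding $H^{\nu+d/2}\subset B^\nu_{\infty,2}$ (Triebel, 1983), which for $0<\nu<1$ gives
$$\sum_n4^{n\nu}\sup_{|w-w'|\le11\cdot2^{-n}}|h(w)-h(w')|^2\le C\|h\|_k^2.$$
For bumps at scales $r'=2^{-n'}\le r$, the Fourier transform gives
$$|\langle b_{n,z},b_{n',z}\rangle_k|\le C(rr')^{\nu+d}\int|\hat\chi(r\omega)|(1+|\omega|^2)^{\nu+d/2}d\omega\le C(r'/r)^{\nu+d}.$$
So their Gram matrix has bounded operator norm, as required.

Thus $(\sum_{n\le N}Y_{n,z}^2)^{1/2}$ has mean at most $C\sqrt N$ and is $C$-Lipschitz along $\mathcal H_k$. There are $2^{dN}$ possible sequences of centres. Concentration and a union bound give $\mathbb E\max_z\sum_{n\le N}Y_{n,z}^2\le CN$. Markov's inequality yields (8).

**Step 2: the gaps grow at most scales.** We repeat the proof of Lemma 10 with cubes $I\times J$ of side $r$. Intersect both $E_I$ and $E_I'$ with $\mathcal E\cap\{\theta_1\in J\}$. Use a nonnegative bump $b$ that equals $r^\nu$ on $I\times J$ and vanishes farther than $r$ from it. Subtracting $tb$ preserves the equilibrium and increases $\Gamma_1$ on $I$ by at least $tpr^\nu$. So Lemma 9 applies with $t=2\delta/p$.

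The probabilities of the primed events sum to at most a constant. The relevant bumps are centred at bounded offsets from the cubes containing at most $p^{-2}$ pairs of atoms. They are therefore covered by (8), applied to finitely many profiles. Hence, for $\delta\le1$,
$$\mathbb P_N(\mathcal E\cap\mathrm{Bad}_n(\delta))\le C\delta R+C/R^2\le C\delta^{2/3},$$
where we took $R=\delta^{-1/3}$.

Apply this at level $n+2-i$ with threshold $4\delta\,2^{-i\nu/4}$, for $\delta\le1/4$, and sum over $0\le i\le n$. On $\mathcal E$, except with $\mathbb P_N$-probability $C\delta^{2/3}$, we obtain
$$\Gamma_1(x)\ge\delta r^\nu(t/r)^{3\nu/4}\qquad\text{whenever }t=\operatorname{dist}(x,\operatorname{supp}P^*)\ge r.\tag{9}$$
The same holds for $\Gamma_2$.

Call $(f,n)$ *good* if $\mathcal E$ holds, (9) holds for both players, and $O_{n,z}\le R$ for every pair of atoms $z$. Fix $\delta$ small and $R$ large so that $\mathbb P_N(\text{good})\ge\frac34\mathbb P(\mathcal E)$ for all $N$.

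**Step 3: splitting an atom.** Take a dyadic cube $\square\subset D$ of level $n\ge5$, with centre $(\bar x,\bar\theta)$. Obtain $x_2$ from $\bar x$, and $\theta_2$ from $\bar\theta$, by moving the first coordinate a distance $10r$ in the direction of $1/2$.

Let $\chi_y$ be a rescaled bump with values in $[0,1]$ that equals one within $2r$ of $y$ and zero beyond $3r$. For constants $K_1,K_2$ chosen below, set
$$b_\square(x,\theta)=r^\nu\chi_{x_2}(x)\big[K_1\chi_{\bar\theta}(\theta)-K_2\chi_{\theta_2}(\theta)\big].$$
These functions come from four fixed profiles, so their RKHS norms are bounded. Almost surely, every $f+b_\square$ has a unique equilibrium.

Let $(f,n)$ be good and let $(x_1,\theta_1)\in\square$. Assume $n$ is large, depending on $f$. In particular, distinct atoms of either player are more than $20r$ apart.

Let $\tilde P$ be $P^*$ with the atom $x_1$ moved to $x_2$, and let $\tilde Q$ be $Q^*$ with $\theta_1$ moved to $\theta_2$. If $\theta$ is at distance $t$ from $\operatorname{supp}Q^*$, goodness gives
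$$|f(x_2,\theta)-f(x_1,\theta)|\le Rr^\nu(2+t/r)^{\nu/2}.$$
Compare this with (9), and argue symmetrically for the other player. We obtain $C_1=C_1(R,\delta)$ such that
$$f(\tilde P,\cdot)\ge\tau^*-C_1r^\nu,\qquad f(\cdot,\tilde Q)\le\tau^*+C_1r^\nu.\tag{10}$$

Choose
$$K_1=2(C_1+1)/p^2,\qquad K_2=4K_1C_1/(p^2\delta).$$
Let $(P',Q')$ and $\tau'$ be the equilibrium and value of $f+b_\square$, and put $m=\chi_{x_2}(P')$.

Since $b_\square(P^*,\cdot)=0$, testing the new equilibrium against $P^*$ and $Q^*$ gives
$$\tau^*+\Gamma_2(Q')\le\tau'\le\tau^*-\Gamma_1(P')+K_1mr^\nu.\tag{11}$$
Testing it against $\tilde Q$ gives $\tau^*\le\tau'\le\tau^*+(C_1-K_2pm)r^\nu$. Thus $m\le C_1/(pK_2)$.

By (9) and (11), each of $P'$ and $Q'$ puts mass at most $K_1m/\delta\le p/4$ at distance $r$ or more from its old support.

As $n\to\infty$, the perturbation tends to zero uniformly. By uniqueness, $(P',Q')$ then tends weakly to $(P^*,Q^*)$. So for large $n$, the new strategies give mass at least $3p/4$ to fixed small neighbourhoods of $x_1$ and $\theta_1$. Consequently they give mass at least $p/2$ to the $r$-balls around $x_1$ and $\theta_1$.

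Finally, test against $\tilde P$. We have $\chi_{\bar\theta}(Q')\ge p/2$ and $\chi_{\theta_2}(Q')\le K_1m/\delta$. So (10) and (11) give
$$K_1m\ge\frac{\tau'-\tau^*}{r^\nu}\ge-C_1+\frac{K_1p^2}{2}-\frac{K_1K_2m}{\delta}.$$
Hence $m\ge1/(K_1+K_1K_2/\delta)$. Let $m_0$ be the minimum of this constant and $p/2$.

Call $\square$ a *split* of a game if its optimal $P$ puts mass at least $m_0$ within $3r$ of each of $\bar x$ and $x_2$, and its optimal $Q$ puts mass at least $m_0$ within $3r$ of $\bar\theta$. We have shown that $\square$ is a split of $f+b_\square$.

**Step 4: counting splits.** A game with a unique equilibrium $(P,Q)$ has at most $7^d/m_0^2$ splits at each level. At a level with a split,
$$(P\otimes P)\{(x,x'):4r\le|x-x'|\le16r\}\ge m_0^2.$$
Each pair $(x,x')$ is counted at no more than three levels. So the total number of splits is at most $3\cdot7^d/m_0^4$.

Let $G_\square$ be the event that $\mathcal E$ holds, $(x_1,\theta_1)\in\square$, $|\langle f,b_\square\rangle|\le R'$, and $\square$ is a split of $f+b_\square$. By (8) and Steps 2 and 3, there is a fixed $R'$ such that, for all large $N$,
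$$\sum_{5\le n\le N}\ \sum_{\square\text{ of level }n}\mathbb P(G_\square)\ge\tfrac12N\,\mathbb P(\mathcal E).$$
By Cameron–Martin,
$$\mathbb P(\square\text{ is a split of }f)\ge\mathbb P(f-b_\square\in G_\square)\ge e^{-R'-C}\,\mathbb P(G_\square).$$
The expected number of splits of $f$ is therefore infinite. This contradicts the deterministic bound above, so $S=\infty$ almost surely. ∎
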